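# A self-adaptive extragradient algorithm for split equilibrium problems with a nonlinear operator under a sharp curvature condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suleiman, Kumam, ur Rehman and Kumam (J. Inequal. Appl. 2021:136, 2021) proved that an anchored extragradient-CQ algorithm converges strongly to the solution of a split equilibrium problem nearest to the anchor $u$. Their theorem requires the operator $A$ linking the two problems to be linear. We allow a nonlinear $A$ whose derivative has a known Lipschitz constant $M$, so that the solution set may be nonconvex. The bifunctions are pseudomonotone, of Lipschitz type, and have a weak closedness property. We cap the adaptive step-size and prove strong convergence, from every starting point, to the unique nearest solution, provided that the problem is solvable and $M\gamma(u)<1$. Here $\gamma(u)$ is an exact penalty threshold, and the condition holds automatically for linear $A$. It is also sharp: in infinite dimensions, no deterministic method based on evaluating the bifunctions converges, even weakly, to a solution of every problem with $M\gamma(u)=1$. Finally, under a uniform regularity condition, a sufficiently long finite chain of copies of the algorithm converges strongly to a solution for an arbitrary anchor.

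**MSC:** 47J25; 47J06; 65K15; 90C33

**Keywords:** Split equilibrium problems; Nonlinear operators; Extragradient algorithm; Self-adaptive step-sizes; Exact penalty

## 1 Introduction

Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space $H_1$, and let $f:C\times C\to\mathbb R$. The *equilibrium problem* asks for $x^*\in C$ with
$$f(x^*,y)\ge0,\quad\forall y\in C.\tag{1}$$
Its solution set is written $\mathrm{SOL}(f,C)$. For pseudomonotone $f$, the basic tool is the extragradient step of Tran et al. [23], which passes from $x\in C$ to $z\in C$ by
$$y=\operatorname*{argmin}_{p\in C}\Big\{f(x,p)+\frac1{2\rho}\|p-x\|^2\Big\},\qquad z=\operatorname*{argmin}_{p\in C}\Big\{f(y,p)+\frac1{2\rho}\|p-x\|^2\Big\}.\tag{2}$$

Let $Q$ be a nonempty, closed, and convex subset of a second Hilbert space $H_2$, let $g:Q\times Q\to\mathbb R$, and let $A$ map $C$ into $H_2$. The *split equilibrium problem* (SEP) of Moudafi [18] and He [14] is to find a point of
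$$\Omega=\{x\in S:A(x)\in T\},\qquad S=\mathrm{SOL}(f,C),\quad T=\mathrm{SOL}(g,Q).\tag{3}$$
For $f=g=0$ and linear $A$, this is the split feasibility problem of Censor and Elfving [4].

Suleiman et al. [22] combined (2) with the step-size of López et al. [16] and with Halpern's anchoring [13]. They apply (2) to $f$ at $x_n$ to get $z_n$, apply it to $g$ at $P_Q(Az_n)$ to get $w_n$, and set
$$x_{n+1}=\delta_nu+(1-\delta_n)P_C\big(z_n-\mu_nA^*(Az_n-w_n)\big).\tag{4}$$
Their Theorem 3.3 gives $x_n\to P_\Omega(u)$ for pseudomonotone, jointly weakly continuous, Lipschitz-type bifunctions and a bounded linear $A$, subject to three conditions (C1)–(C3) on the parameters and iterates. Related work replaces the Lipschitz-type condition by a linesearch [5], adds inertia [11], or, for a single equilibrium problem, dispenses with monotonicity and joint weak continuity [6]. All the strong convergence theorems for the SEP that we know keep $A$ linear. Linearity makes $\Omega$ convex and prevents the step along $A^*$ in (4) from increasing the distance to a solution. Both properties are lost for nonlinear $A$.

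Nonlinear operators have been studied when $f=g=0$, where one can project onto $S$ and $T$. In finite dimensions, the known methods assume a convex proximity function [15], reach stationary points [24], or converge locally under a transversality condition [8]. Closer to our work is the theory of nonlinear equations $A(x)=b$ with an $M$-Lipschitz derivative. Engl, Kunisch and Neubauer [10] analyzed Tikhonov regularization under the source condition $u-x^*=A'(x^*)^*q$ with $M\|q\|<1$. Scherzer [21] and Ramlau [20] obtained convergent gradient-type iterations under stronger smallness requirements.

In the SEP, neither $P_S$ nor $P_T$ is available. This leads to the following question: how much nonlinearity of $A$ can be allowed if the nearest solution is still to be found by extragradient steps?

To state the answer, put $\psi(x)=\operatorname{dist}(A(x),T)$. For $\Omega\ne\emptyset$, let $\gamma(u)$ be the least $\gamma\ge0$ such that
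$$\tfrac12\|x-u\|^2+\gamma\,\psi(x)\ge\tfrac12\operatorname{dist}(u,\Omega)^2,\quad\forall x\in S,\tag{5}$$
with $\gamma(u)=\infty$ if there is none. We use the convention $0\cdot\infty=0$. Under Assumptions A and B below, we prove the following.

* If $\Omega\neq\emptyset$ and $M\gamma(u)<1$, an algorithm that uses $M$, and has the same subproblems as (4), converges strongly from every starting point to the unique nearest solution (Theorem 3.4). For linear $A$ we have $M=0$, and nothing beyond solvability is required.
* Under a uniform regularity condition, sufficiently many chained copies of the algorithm converge strongly to a solution, whatever the anchor (Theorem 3.6).
* In infinite dimensions, no deterministic method that learns $f$ through the functions $f(a,\cdot)$ solves all problems with $M\gamma(u)=1$ (Theorem 3.7).

## 2 Preliminaries

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. For a nonempty, closed, and convex set $K$, we write $P_K$ for the metric projection and $N_K(x)$ for the normal cone at $x\in K$. For a proper, convex, and lower semicontinuous function $\phi$, let $\operatorname{prox}_\phi(x)$ be the minimizer of $\phi+\frac12\|\cdot-x\|^2$. We use two facts from [2, Chapter 12]. First, $y=\operatorname{prox}_\phi(x)$ satisfies
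$$\phi(p)-\phi(y)\ge\langle x-y,p-y\rangle\quad\text{for all }p.\tag{6}$$
Second, the Moreau envelope $x\mapsto\min_p\{\phi(p)+\frac12\|p-x\|^2\}$ is convex, has the same minimizers as $\phi$, and has the $1$-Lipschitz gradient $I-\operatorname{prox}_\phi$.

**Assumption A** The bifunction $f$ satisfies the following conditions on $C$, and $g$ satisfies them on $Q$ with $T$ in place of $S$.

(H1) $S\neq\emptyset$, and $f$ is pseudomonotone with respect to $S$: $f(y,p)\le0$ for all $y\in C$, $p\in S$.

(H2) There are $L_1,L_2>0$ such that $f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2$ for all $x,y,z\in C$.

(H3) For every $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous.

(H4) If $y_n\in C$, $y_n\rightharpoonup y$, and $\liminf_nf(y_n,p)\ge0$ for all $p\in C$, then $y\in S$.

**Assumption B** The operator $A$ is Fréchet differentiable on an open set containing $C$, and there is $M\ge0$ with $\|A'(x)-A'(y)\|\le M\|x-y\|$ for all $x,y\in C$.

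Under Assumption B, $A$ and $A'$ are bounded on bounded subsets of $C$, and integration along a segment gives
$$\|A(y)-A(x)-A'(x)(y-x)\|\le\tfrac M2\|y-x\|^2,\quad\forall x,y\in C.\tag{7}$$

**Lemma 2.1** *Under* (H1)–(H3), *the set $S$ is closed and convex. Moreover,* (H4) *holds if $f$ is monotone, or if every $f(\cdot,p)$ is sequentially weakly upper semicontinuous. In particular, it holds if $f$ is jointly weakly continuous.*

*Proof* The set $S'=\{p\in C:f(y,p)\le0\ \forall y\in C\}$ is closed and convex and contains $S$. Let $p\in S'$, $y\in C$, and $y_t=p+t(y-p)$ with $0<t\le1$. By (H3), and by (H2) for the triple $(p,y_t,p)$,
$$tf(p,y)\ge f(p,y_t)\ge-(L_1+L_2)t^2\|y-p\|^2.$$
Dividing by $t$ and letting $t\to0$ gives $p\in S$. Hence $S=S'$.

Let $y_n,y$ be as in (H4). If $f$ is monotone, that is, $f(a,b)+f(b,a)\le0$ on $C\times C$, then $f(p,y)\le\liminf_nf(p,y_n)\le0$ for all $p\in C$, so $y\in S'$. The upper semicontinuous case is immediate. □

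The next lemma takes the place of the two-case argument of Maingé [17] used in [22].

**Lemma 2.2** *Let $D_n\ge0$, $\delta_n>0$, $\delta_n\to0$, and $\sum_n\delta_n=\infty$. Suppose that $D_{n+1}\le D_n+b\delta_n$ for some $b$ and all large $n$. Suppose also that $D_{n_j}\to0$ for every subsequence satisfying*
$$\liminf_{j\to\infty}\frac{D_{n_j+1}-D_{n_j}}{\delta_{n_j}}\ge0.\tag{8}$$
*Then $D_n\to0$.*

*Proof* Fix $\varepsilon>0$. There are $\alpha>0$ and $n_0$ such that $D_{n+1}\le D_n-\alpha\delta_n$ whenever $n\ge n_0$ and $D_n\ge\varepsilon$. Otherwise we could extract a subsequence satisfying (8) with $D_{n_j}\ge\varepsilon$. Enlarge $n_0$ so that $D_{n+1}\le D_n+\varepsilon$ for $n\ge n_0$. Since $\sum_n\delta_n=\infty$, some $n_1\ge n_0$ has $D_{n_1}<\varepsilon$. By induction, $D_n<2\varepsilon$ for all $n\ge n_1$. □

## 3 Main results

Fix $\theta\in(0,1)$. We call $\rho>0$ *admissible for $f$ at $x$* if the points $y,z$ in (2) satisfy
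$$2\rho f(y,z)\ge2\langle x-y,z-y\rangle-\theta\big(\|x-y\|^2+\|y-z\|^2\big).\tag{9}$$
By Lemma 3.2 below, all sufficiently small constant steps are admissible. Alternatively, one can halve $\rho$, starting from $1$, until (9) holds. This gives steps bounded away from zero without knowledge of $L_1,L_2$.

**Algorithm 3.1** (Extragradient algorithm with a capped adaptive step-size)

**Initialization:** Choose $x_1\in C$, $v_1\in Q$, and anchors $u_n\in C$ with $u_n\to u$; the basic choice is $u_n=u$. Choose $\delta_n\in(0,1)$ with $\delta_n\to0$ and $\sum_n\delta_n=\infty$. Choose $0<\kappa\le1/M$, where $\kappa=\infty$ is allowed if $M=0$.

**Iterative steps:** Given $(x_n,v_n)$, proceed as follows, keeping $\inf_n\rho_n>0$ and $\inf_nr_n>0$.

*Step 1:* With $\rho_n$ admissible for $f$ at $x_n$, compute
$$y_n=\operatorname*{argmin}_{p\in C}\Big\{f(x_n,p)+\frac{\|p-x_n\|^2}{2\rho_n}\Big\},\qquad z_n=\operatorname*{argmin}_{p\in C}\Big\{f(y_n,p)+\frac{\|p-x_n\|^2}{2\rho_n}\Big\}.$$

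*Step 2:* With $r_n$ admissible for $g$ at $v_n$, compute
$$s_n=\operatorname*{argmin}_{v\in Q}\Big\{g(v_n,v)+\frac{\|v-v_n\|^2}{2r_n}\Big\},\qquad w_n=\operatorname*{argmin}_{v\in Q}\Big\{g(s_n,v)+\frac{\|v-v_n\|^2}{2r_n}\Big\}.$$

*Step 3:* Set $e_n=A(z_n)-w_n$ and $G_n=A'(z_n)^*e_n$. Put $\mu_n=0$ if $e_n=0$, and otherwise
$$\mu_n=\min\Big\{\frac{\|e_n\|^2}{\|G_n\|^2+\|e_n\|^2},\ \frac{\kappa\delta_n}{\|e_n\|}\Big\}.\tag{10}$$

*Step 4:* Set $\pi_n=P_C(z_n-\mu_nG_n)$ and
$$x_{n+1}=\delta_nu_n+(1-\delta_n)\pi_n,\qquad v_{n+1}=P_Q(w_n+\mu_ne_n).$$

The first entry in (10) is an adaptive step of the kind used in [7, 16]. The second limits the error caused by the curvature of $A$ to an amount that the anchoring absorbs. Truncated steps of this form are known in stochastic optimization [1].

**Lemma 3.2** *Let $f$ satisfy* (H2) *and* (H3), *and put $\Lambda=2\sqrt{L_1\max\{L_1,L_2\}}$. Every $\rho\in(0,\theta/\Lambda]$ is admissible at every $x\in C$. If $\rho$ is admissible at $x$, then for all $p\in C$,*
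$$\|z-p\|^2\le\|x-p\|^2-(1-\theta)\big(\|x-y\|^2+\|y-z\|^2\big)+2\rho f(y,p).\tag{11}$$

*Proof* Put $t=\min\{1,\sqrt{L_1/L_2}\}$ and $z_t=y+t(z-y)$. By (H3), (H2), and (6),
$$\begin{aligned}t\rho f(y,z)\ge\rho f(y,z_t)&\ge\rho\big(f(x,z_t)-f(x,y)\big)-\rho L_1\|x-y\|^2-\rho L_2t^2\|y-z\|^2\\&\ge t\langle x-y,z-y\rangle-\rho L_1\|x-y\|^2-\rho L_2t^2\|y-z\|^2.\end{aligned}$$
Since $L_1/t=\Lambda/2$ and $L_2t\le\Lambda/2$, division by $t$ gives (9) whenever $\rho\Lambda\le\theta$.

Next, (6) gives $\rho f(y,p)\ge\rho f(y,z)+\langle x-z,p-z\rangle$. Combine this with (9) and the identity
$$2\langle x-y,z-y\rangle+2\langle x-z,p-z\rangle=\|x-y\|^2+\|y-z\|^2+\|z-p\|^2-\|x-p\|^2$$
to obtain (11). □

For $0<\lambda<\infty$, define on $C\times H_2$
$$J_\lambda(x,v)=\tfrac12\|x-u\|^2+\lambda\|A(x)-v\|.$$
The next lemma rests on the known fact that a Lipschitz convex function of a map with Lipschitz derivative becomes convex after a quadratic is added; see, e.g., [9].

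**Lemma 3.3** *Let Assumptions A and B hold, and let $\lambda M<1$.*

(a) *$J_\lambda$ has a unique minimizer $(x^*,v^*)$ on $S\times T$. We have $v^*=P_T(A(x^*))$, and $x^*$ minimizes $\frac12\|\cdot-u\|^2+\lambda\psi$ on $S$. We write $x^*=X_\lambda(u)$.*

(b) *Let $(z_n,w_n)\in C\times H_2$ be bounded, with all weak cluster points in $S\times T$. If $\limsup_nJ_\lambda(z_n,w_n)\le J_\lambda(x^*,v^*)$, then $(z_n,w_n)\to(x^*,v^*)$.*

*Proof* Write $J_\lambda(x,v)=\frac{1-\lambda M}2\|x-u\|^2+\lambda\Theta(x,v)$, where
$$\Theta(x,v)=\sup_{\|q\|\le1}\Big\{\tfrac M2\|x-u\|^2+\langle q,A(x)-v\rangle\Big\}.$$
By (7), each function in braces lies above its tangents on $C\times H_2$, so it is convex there. Thus $\Theta$ is convex and continuous, hence weakly lower semicontinuous.

(a) The sublevel sets of $J_\lambda$ are bounded, and $S\times T$ is nonempty, closed, and convex. Hence a minimizer exists. Its first component is unique because $1-\lambda M>0$. Minimizing over $v$ gives the remaining assertions.

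(b) Every weak cluster point minimizes $J_\lambda$ on $S\times T$, so $(z_n,w_n)\rightharpoonup(x^*,v^*)$. Since $\liminf_n\Theta(z_n,w_n)\ge\Theta(x^*,v^*)$, we get $\limsup_n\|z_n-u\|\le\|x^*-u\|$. Therefore $z_n\to x^*$ and $A(z_n)\to A(x^*)$. The hypothesis now gives $\limsup_n\|A(x^*)-w_n\|\le\|A(x^*)-v^*\|$, whence $w_n\to v^*$. □

We now state the main theorem.

**Theorem 3.4** *Let Assumptions A and B hold, and let $(x_n,v_n)$ be generated by Algorithm 3.1.*

(a) *Suppose that $\Omega\ne\emptyset$ and $M\gamma(u)<1$, and take $\kappa=1/M$ (so $\kappa=\infty$ if $M=0$). Then $u$ has a unique nearest point $x^*$ in $\Omega$, and $x_n\to x^*$, $v_n\to A(x^*)$.*

(b) *If $\kappa<\infty$ and $\kappa M<1$, then $x_n\to X_\kappa(u)$, with no condition on $\Omega$ or $\gamma(u)$.*

*Proof* We first identify the expected limit $(x^*,v^*)\in S\times T$.

*Case 1: part* (a) *with $M=0$.* By (7), $A$ agrees on $C$ with a continuous affine map. Hence $\Omega$ is closed and convex. Put $x^*=P_\Omega(u)$, $v^*=A(x^*)$, and $\omega=0$.

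*Case 2: part* (a) *with $M>0$, or part* (b). In part (a), choose $\lambda\in(\gamma(u),\kappa)$. In part (b), put $\lambda=\kappa$. Let $(x^*,v^*)$ minimize $J_\lambda$ on $S\times T$, and put $\omega=\kappa\|A(x^*)-v^*\|$.

In part (a), let $d=\operatorname{dist}(u,\Omega)$. Then (5) gives
$$J_\lambda(x,v)\ge\tfrac12d^2+(\lambda-\gamma(u))\|A(x)-v\|\quad\text{on }S\times T.$$
The pairs $(x,A(x))$ with $x\in\Omega$ show that $J_\lambda(x^*,v^*)\le d^2/2$. It follows that $v^*=A(x^*)$, $x^*\in\Omega$, and $\|x^*-u\|=d$. Any other nearest point would yield a second minimizer, so $x^*$ is the only one. In both parts we therefore have
$$\lambda\le\kappa,\qquad J_\lambda(x^*,v^*)=\tfrac12\|x^*-u\|^2+\omega.\tag{12}$$

*The basic estimate.* In both cases, set
$$\begin{aligned}D_n&=\|x_n-x^*\|^2+\|v_n-v^*\|^2,\\R_n&=(1-\theta)\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2+\|v_n-s_n\|^2+\|s_n-w_n\|^2\big),\\E_n&=2\mu_n\|e_n\|^2-\mu_n^2\big(\|G_n\|^2+\|e_n\|^2\big).\end{aligned}$$
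Since $z_n\in C$, the first entry in (10) gives
$$\|z_n-\pi_n\|^2\le\mu_n^2\|G_n\|^2\le\mu_n\|e_n\|^2\le E_n.\tag{13}$$
By (11) and (H1), applied to $f$ and to $g$,
$$\|z_n-x^*\|^2+\|w_n-v^*\|^2\le D_n-R_n.$$
By (7),
$$A'(z_n)(z_n-x^*)-(w_n-v^*)=e_n+h_n,\qquad\|h_n\|\le\|A(x^*)-v^*\|+\tfrac M2\|z_n-x^*\|^2.$$
In Case 1, $h_n=0$. In Case 2, $\mu_n\|e_n\|\le\kappa\delta_n$ and $\kappa M\le1$. Thus, in either case,
$$2\mu_n\|e_n\|\|h_n\|\le\delta_n\big(2\omega+\|z_n-x^*\|^2\big).$$
As $P_C$ and $P_Q$ are nonexpansive,
$$\begin{aligned}\|\pi_n-x^*\|^2+\|v_{n+1}-v^*\|^2&\le D_n-R_n-2\mu_n\langle e_n,e_n+h_n\rangle+\mu_n^2\big(\|G_n\|^2+\|e_n\|^2\big)\\&\le D_n-R_n-E_n+\delta_n\big(2\omega+\|z_n-x^*\|^2\big).\end{aligned}$$
We also have the identity
$$\|x_{n+1}-x^*\|^2=(1-\delta_n)\|\pi_n-x^*\|^2+\delta_n\|u_n-x^*\|^2-\delta_n(1-\delta_n)\|\pi_n-u_n\|^2.$$
Together these yield
$$D_{n+1}\le D_n-R_n-E_n+\delta_n\Delta_n,\tag{14}$$
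where
$$\Delta_n=2\omega+\|u_n-x^*\|^2-(1-\delta_n)\|\pi_n-u_n\|^2+\|z_n-x^*\|^2-\|\pi_n-x^*\|^2.$$
By Young's inequality and (13),
$$\|z_n-x^*\|^2-\|\pi_n-x^*\|^2\le9E_n+\tfrac18\|\pi_n-x^*\|^2\le9E_n+\tfrac14\|\pi_n-u_n\|^2+\tfrac14\|u_n-x^*\|^2.$$
Put $b=2\omega+\frac54\sup_n\|u_n-x^*\|^2$. Once $\delta_n\le1/18$, inequality (14) gives
$$D_{n+1}\le D_n-R_n-\tfrac12E_n-\tfrac12\delta_n\|\pi_n-u_n\|^2+b\delta_n.\tag{15}$$

*Passage to the limit.* By (15) and Lemma 2.2, it suffices to show that $D_n\to0$ along any subsequence satisfying (8). From now on, $n$ runs through such a subsequence.

Inequality (15) shows that $R_n=O(\delta_n)$, $E_n=O(\delta_n)$, and $\{\pi_n\}$ is bounded. By (13), $z_n-\pi_n\to0$. Hence $z_n$, $A(z_n)$, and $A'(z_n)$ are bounded, and there is $m>0$ with $m(\|G_n\|^2+\|e_n\|^2)\le\|e_n\|^2$. From (10) and (13),
$$E_n\ge\min\{m\|e_n\|^2,\ \kappa\delta_n\|e_n\|\}.\tag{16}$$
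It follows that $\{e_n\}$, and hence $\{w_n\}$, is bounded.

Since $R_n\to0$ and $\inf_n\rho_n>0$, inequality (11) gives $\liminf_nf(y_n,p)\ge0$ for all $p\in C$. The same argument applies to $g$. By (H4), every weak cluster point of $(z_n,w_n)$ lies in $S\times T$.

Moreover, $\Delta_n=2\omega+\|x^*-u\|^2-\|z_n-u\|^2+o(1)$. Dividing (14) by $\delta_n$ and using (8), we obtain
$$\limsup_n\Big(\|z_n-u\|^2+\frac{E_n}{\delta_n}\Big)\le\|x^*-u\|^2+2\omega.\tag{17}$$

In Case 1, (16) gives $e_n\to0$. As $A$ is affine and continuous on $C$, every weak cluster point of $\{z_n\}$ lies in $\Omega$. By (17), each of them equals $P_\Omega(u)$, and $z_n\to x^*$. Then $w_n=A(z_n)-e_n\to v^*$.

In Case 2, we claim that
$$E_n/\delta_n\ge2\kappa\|e_n\|-2\kappa^2\delta_n/m.\tag{18}$$
If $\mu_n\|e_n\|=\kappa\delta_n$, then $E_n\ge2\kappa\delta_n\|e_n\|-\kappa^2\delta_n^2/m$ by the definition of $E_n$. Otherwise, either $e_n=0$ or $m\le\mu_n<\kappa\delta_n/\|e_n\|$, and the right side of (18) is nonpositive. This proves the claim. Now (12), (17), and (18) give
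$$\limsup_nJ_\lambda(z_n,w_n)\le\limsup_nJ_\kappa(z_n,w_n)\le J_\lambda(x^*,v^*).$$
By Lemma 3.3, $(z_n,w_n)\to(x^*,v^*)$.

In both cases, $R_n\to0$ now implies $D_n\to0$ along the subsequence, as required. □

The condition $M\gamma(u)<1$ follows from either a multiplier rule or an error bound for the coupling constraint.

**Corollary 3.5** *Let Assumptions A and B hold, let $\Omega\neq\emptyset$, and take $\kappa=1/M$. The conclusion of Theorem 3.4*(a) *holds in each of the following situations.*

(i) *$A$ is bounded and linear, and $M=0$.*

(ii) *There are $\bar x\in\Omega$ and $q\in N_T(A(\bar x))$ with $u-\bar x-A'(\bar x)^*q\in N_S(\bar x)$ and $M\|q\|<1$. The limit is then $\bar x$.*

(iii) *There is $c>0$ such that $\operatorname{dist}(x,\Omega)\le c\,\psi(x)$ for all $x\in S$, and $cM\operatorname{dist}(u,\Omega)<1$.*

*Proof* Part (i) is immediate. For (ii), let $x\in S$. The two normal cone conditions and (7) give
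$$\begin{aligned}\langle u-\bar x,x-\bar x\rangle\le\langle q,A'(\bar x)(x-\bar x)\rangle&\le\langle q,A(x)-A(\bar x)\rangle+\tfrac12\|x-\bar x\|^2\\&\le\|q\|\psi(x)+\tfrac12\|x-\bar x\|^2.\end{aligned}$$
Equivalently, $\frac12\|x-u\|^2+\|q\|\psi(x)\ge\frac12\|\bar x-u\|^2$. Thus $\bar x$ is a nearest solution and $\gamma(u)\le\|q\|$.

For (iii), put $d=\operatorname{dist}(u,\Omega)$. For $x\in S$ we have $\|x-u\|\ge d-c\psi(x)$, so
$$\tfrac12\|x-u\|^2\ge\tfrac12d^2+d(\|x-u\|-d)\ge\tfrac12d^2-cd\,\psi(x).$$
Hence $\gamma(u)\le cd$. □

For regular problems, the restriction on the anchor can be removed if any solution is acceptable. The argument follows the idea of finite termination of the proximal point method [12].

**Theorem 3.6** *Let Assumptions A and B hold. Suppose there is $c>0$ such that*
$$\|q\|\le c\,\|A'(x)^*q+\nu\|\quad\text{whenever }x\in S,\ \ q=A(x)-P_T(A(x)),\ \ \nu\in N_S(x).\tag{19}$$
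*Let $u\in C$ be arbitrary, let $0<\kappa<\infty$ with $\kappa M<1$, and let $K$ be an integer with*
$$K\ge1+2c^2\psi(P_S(u))/\kappa.$$
*Run $K$ copies $(x_n^{(j)},v_n^{(j)})$ of Algorithm 3.1 simultaneously, with $u_n=u$ in the first copy and $u_n=x_n^{(j-1)}$ in copy $j\ge2$. Then $\Omega\ne\emptyset$, and $\{x_n^{(K)}\}$ converges strongly to a point of $\Omega$.*

*Proof* Put $\bar x_0=u$ and $\bar x_j=X_\kappa(\bar x_{j-1})$. Theorem 3.4(b) and induction on $j$ give $x_n^{(j)}\to\bar x_j$.

Suppose that $\bar x_K\notin\Omega$. Since $X_\kappa$ fixes every point of $\Omega$, we have $\psi(\bar x_j)>0$ for $1\le j\le K$. Let $\bar v_j=P_T(A(\bar x_j))$ and $q_j=(A(\bar x_j)-\bar v_j)/\psi(\bar x_j)$. The function $\frac12\|\cdot-\bar x_{j-1}\|^2+\kappa\|A(\cdot)-\bar v_j\|$ is differentiable at $\bar x_j$ and attains its minimum over $S$ there. Hence
$$\bar x_{j-1}-\bar x_j\in\kappa A'(\bar x_j)^*q_j+N_S(\bar x_j).$$
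After rescaling, (19) gives $\|\bar x_j-\bar x_{j-1}\|\ge\kappa/c$.

For $j\ge2$, comparing $\bar x_j$ with $\bar x_{j-1}\in S$ in Lemma 3.3(a) yields $\psi(\bar x_j)\le\psi(\bar x_{j-1})-\kappa/(2c^2)$. Comparing $\bar x_1$ with $P_S(u)$ yields $\psi(\bar x_1)\le\psi(P_S(u))$. Consequently,
$$0<\psi(\bar x_K)\le\psi(P_S(u))-\frac{(K-1)\kappa}{2c^2}\le0,$$
a contradiction. □

We next show that the constant $1$ in Theorem 3.4 cannot be improved by any deterministic algorithm. By a *deterministic method* we mean a procedure that knows $C,Q,A,g,u$ and, at step $n$, chooses $a_n\in C$, receives the whole function $f(a_n,\cdot)$, and outputs $b_n\in H_1$. Its choices may be arbitrary functions of the answers received so far. Algorithm 3.1 is such a method.

**Theorem 3.7** *There are a separable Hilbert space $H_1$, a bounded, closed, and convex set $C\ni0$, and a quadratic map $A:H_1\to\mathbb R$ satisfying Assumption B with $M=1$, for which the following holds. Let $Q=[\frac12,\infty)$, $g=0$, and $u=0$. For every deterministic method there is a monotone, jointly weakly continuous bifunction $f$, satisfying Assumption A with $L_1=L_2=\frac12$, such that $\Omega\ne\emptyset$, $M\gamma(u)=1$, and $\{b_n\}$ does not converge weakly to a point of $\Omega$.*

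*Proof* We use a resisting oracle in the sense of Nemirovsky and Yudin [19]. The labelling below adapts the familiar argument that one cannot identify, in the limit, a symbol occurring infinitely often in a binary sequence; cf. [3].

*The fixed data.* Let $\mathbb N=\{1,2,\dots\}$, $Y=\ell^2(\mathbb N\times\mathbb N)$, and $H_1=Y\times Y\times\mathbb R$, with points $x=(\xi^0,\xi^1,\zeta)$. For $\xi\in Y$, let $\xi_k=(\xi_{kj})_j$ be its $k$th row, and put $|\xi|_*=\sup_k2^{k/2}\|\xi_k\|\in[0,\infty]$. Then $\|\xi\|\le|\xi|_*$. Define
$$B_0=\{(\xi^0,\xi^1):|\xi^0|_*+|\xi^1|_*\le1\},\qquad C=B_0\times[0,1],\qquad A(x)=\tfrac12\big(\|\xi^0\|^2+\|\xi^1\|^2\big).$$
On $C$ we have $A\le\frac12$. Equality holds exactly when, for some $i\in\{0,1\}$,
$$\xi^{1-i}=0\quad\text{and}\quad\|\xi^i_k\|=2^{-k/2}\ \text{ for all }k.\tag{20}$$
Let $W:H_1\to H_1$ multiply the $(k,j)$ entries of $\xi^0$ and $\xi^1$ by $2^{-k-j}$ and leave $\zeta$ unchanged. This operator is compact, self-adjoint, injective, and of norm one.

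*Labels.* Give an output $b_n$ the label $1$ if the $\xi^0$-component of $Wb_n$ has norm at least that of its $\xi^1$-component, and the label $0$ otherwise. Let $m_n^i$ count the labels $i$ among $b_1,\dots,b_{n-1}$. Before answering the $n$th query, define
$$B_n=\{(\xi^0,\xi^1)\in B_{n-1}:\xi^i_{kn}=0\text{ for }i=0,1\text{ and all }k>m_n^i\}.$$

*Answers.* Put $I_0=[0,1]$, $K_0=W(C)$, $\phi_0=\operatorname{dist}(\cdot,K_0)$, $c_0=0$, and $\varepsilon_0=1$. We construct compact convex sets $K_n$, convex $1$-Lipschitz functions $\phi_n$, numbers $c_n$, and points $p_n$ such that
$$\phi_n\ge c_n,\qquad\phi_n=c_n\text{ on }K_n,\qquad\phi_n(p_l)=\phi_l(p_l)>c_n\quad(1\le l\le n).\tag{21}$$
Given the query $a_n$, let $\hat p=\operatorname{prox}_{\phi_{n-1}}(Wa_n)$. Choose a nondegenerate closed interval $I_n\subset I_{n-1}$, at most half as long, that misses the last coordinate of $\hat p$. Put $K_n=W(B_n\times I_n)$, so that $\hat p\notin K_n$. For $0<\varepsilon_n\le\varepsilon_{n-1}/(n+1)$, set
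$$c_n=c_{n-1}+\varepsilon_n,\qquad\phi_n=\max\{\phi_{n-1},\,c_n+\varepsilon_n\operatorname{dist}(\cdot,K_n)\},\qquad p_n=\operatorname{prox}_{\phi_n}(Wa_n).$$
We have $0\le\phi_n-\phi_{n-1}\le\varepsilon_n(1+\operatorname{dist}(\cdot,K_n))$. Strong convexity of the proximal objective therefore gives
$$\tfrac12\|p_n-\hat p\|^2\le\varepsilon_n\big(1+\operatorname{dist}(\hat p,K_n)\big).$$
Take $\varepsilon_n$ so small that $p_n\notin K_n$ and $c_n+\varepsilon_n\operatorname{dist}(p_l,K_n)<\phi_{n-1}(p_l)$ for all $l<n$. Then (21) holds. Answer the query with the function $y\mapsto\langle Wa_n-p_n,W(y-a_n)\rangle$.

*The bifunction.* Let $\phi=\sup_n\phi_n$, $c_\infty=\lim_nc_n$, $B_\infty=\bigcap_nB_n$, and $\{\bar\zeta\}=\bigcap_nI_n$. The function $\phi$ is convex and $1$-Lipschitz, and it equals $c_\infty$ on the nonempty set
$$K_\infty=\bigcap_nK_n=W(B_\infty\times\{\bar\zeta\}).$$
If $p\notin K_\infty$, then $\operatorname{dist}(p,K_n)\ge t$ for some $t>0$ and all large $n$. Since $c_\infty-c_n\le\varepsilon_n/(n+1)$, we get $\phi(p)\ge c_n+\varepsilon_nt>c_\infty$ for large $n$. Thus $\operatorname{argmin}\phi=K_\infty$. Moreover, $\phi\ge\phi_n$ and $\phi(p_n)=\phi_n(p_n)$, so $\operatorname{prox}_\phi(Wa_n)=p_n$. Consequently, all the answers agree with
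$$f(x,y)=\langle Wx-\operatorname{prox}_\phi(Wx),\,W(y-x)\rangle.$$

This bifunction is jointly weakly continuous because $W$ is compact. It equals $\langle\nabla h(x),y-x\rangle$, where $h$ is the Moreau envelope of $\phi$ composed with $W$. Since $h$ is convex with a $1$-Lipschitz gradient, $f$ is monotone and satisfies (H2) with $L_1=L_2=\frac12$. Its solution set is $S=\operatorname{argmin}_Ch=B_\infty\times\{\bar\zeta\}$, and Assumption A follows.

*Solvability and the value of $\gamma(0)$.* Some label $i$ occurs infinitely often. For each $k$, choose $j_k$ with $m^i_{j_k}\ge k$. The pair with $\xi^i_{kj_k}=2^{-k/2}$ for all $k$, and all other entries zero, belongs to $B_\infty$ and satisfies (20). Hence $\Omega\ne\emptyset$ and $\operatorname{dist}(0,\Omega)^2=1+\bar\zeta^2$. For $x\in S$,
$$\tfrac12\operatorname{dist}(0,\Omega)^2-\tfrac12\|x\|^2=\tfrac12-A(x)=\psi(x).$$
Since $(0,0,\bar\zeta)\in S\setminus\Omega$, we obtain $\gamma(0)=1$.

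*Failure of convergence.* Suppose that $b_n\rightharpoonup x\in\Omega$, and let $i$ be the index in (20) for $x$. Then $Wb_n\to Wx$, so all but finitely many outputs have the label $1-i$. Thus $\sup_nm_n^i<k$ for some $k$. The $k$th row of $\xi^i$ then vanishes throughout $B_\infty$, contrary to (20). □

**Remark 1**

(1) Corollary 3.5(i) gives the conclusion of [22, Theorem 3.3] for Algorithm 3.1. Conditions (C1)–(C3) of that theorem are not needed, and joint weak continuity is weakened to (H4) and lower semicontinuity in the second variable.

(2) With prescribed $\rho_n,r_n$, an iteration needs four strongly convex programs, two projections, one value of $A$, and one application of an adjoint, as in (4). Neither $\gamma(u)$ nor a bound on $\|A'\|$ is used.

(3) Lemma 3.2 allows prescribed steps in any compact subset of $(0,1/\Lambda)$, for a suitable $\theta$. This interval contains the interval $(0,\min\{1/(2L_1),1/(2L_2)\})$ of [22, 23], and is longer by the factor $\sqrt{L_2/L_1}$ when $L_1<L_2$.

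(4) For $f=g=0$, $C=H_1$, and $Q=\{b\}$, the hypothesis of Corollary 3.5(ii) is the source condition of [10]. Algorithm 3.1 then becomes a single-loop Landweber-type method that converges for exact data, from every starting point, in the whole range $M\|q\|<1$.

(5) For finite $\kappa$, the proof treats the iteration as a descent method for $J_\kappa$ over $S\times T$. In this respect it is related to the hybrid methods of Yamada and Ogura [25] and Maingé [17].

## 4 Examples

The following examples are analytic; no numerical experiments are reported.

**Example 4.1** (A nonconvex solution set) Let $B$ be a bounded skew-adjoint operator on $C=H_1$ with nontrivial kernel, and let $Q=H_2=\mathbb R$. Take
$$f(x,y)=\langle Bx,y-x\rangle,\qquad g(s,t)=(s-\tfrac12)(t-s),\qquad A(x)=\tfrac12\|x\|^2.$$
Assumptions A and B hold with $M=1$, $S=\ker B$, and $T=\{\frac12\}$. The set $\Omega$ is the unit sphere of $\ker B$. It is nonconvex, and it is not weakly closed if $\ker B$ is infinite-dimensional.

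Put $a=\|P_S(u)\|$. If $0<a<2$, Corollary 3.5(ii) applies with $\bar x=P_S(u)/a$ and $q=a-1$. In particular, every unit anchor that is not orthogonal to $\ker B$ is allowed.

**Example 4.2** (The direct extension of (4) fails) Let $H_1=H_2=C=\mathbb R$, $Q=\{0\}$, $f=g=0$, $A(x)=\sin x$, and $u=0$. Then $M=1$ and $\gamma(u)=0$, so Algorithm 3.1 with $\kappa=1$ converges to $0$ from every starting point.

Now run the method of [22] with $A'(z_n)^*$ in place of $A^*$, relaxation parameter $\sigma_n=1$, $x_1=\pi$, and $\delta_n\le1/(2\pi)$. While $|x_n-\pi|\le1$, it reads
$$x_{n+1}=(1-\delta_n)\big(x_n-\tfrac12\tan x_n\big).$$
Since $t\le\tan t\le2t$ on $[0,1]$, we get $|x_{n+1}-\pi|\le\frac12|x_n-\pi|+\pi\delta_n\le1$. Hence $x_n\to\pi$, which is not the nearest solution.

**Example 4.3** (A regular problem) Let $f,g$ satisfy Assumption A, with $S$ a closed affine subspace parallel to a subspace $V$. Let $A=A_0+A_1$, where $A_0$ is bounded and linear with $\|P_VA_0^*q\|\ge\beta\|q\|$ for some $\beta>0$ and all $q$. Suppose that $A_1'$ is Lipschitz and $\|A_1'(x)\|\le\beta/2$ for all $x$. For $x\in S$ and $\nu\in N_S(x)=V^\perp$,
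$$\|A'(x)^*q+\nu\|\ge\|P_VA'(x)^*q\|\ge\tfrac\beta2\|q\|.$$
Thus Theorem 3.6 applies with $c=2/\beta$, for every anchor and however large $M$ is.

## 5 Conclusion

Under Assumption A, the linear operator in the theorem of Suleiman et al. can be replaced by an operator with an $M$-Lipschitz derivative. The capped algorithm converges strongly to the nearest solution of every solvable problem with $M\gamma(u)<1$, and in infinite dimensions no deterministic method extends this guarantee to $M\gamma(u)=1$. Under the regularity condition (19), a sufficiently long finite chain of copies converges to a solution for any anchor. The method requires the constant $M$, the chain requires a sufficient length to be chosen in advance, and no convergence rate is claimed.
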